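# Minimax estimation of a constant volatility of volatility when the drift is unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the hidden autoregression $X_{i+1}=b(X_i)+\sigma\xi_{i+1}$, $Z_i=X_i+\varepsilon_i$, with standard Gaussian innovations and constant $\sigma$. The noise law is known, has exponential tails, and has a nonvanishing characteristic function that decays exponentially, like the log-chi-square law of stochastic volatility models. The unknown drift $b$ is a linear contraction plus a bounded function of Hölder regularity $s>0$. We prove that the minimax root mean square error for $\sigma^2$ is $(\ln n)^{-\kappa(s)+o(1)}$, where $\kappa(s)$ equals $4$ for $s\le1$, $4s$ for $1\le s\le2$, and $2s+4$ for $s\ge2$. The drift itself cannot be estimated faster than $(\ln n)^{-s}$. The optimal exponent is attained by a moment matrix estimator that does not depend on $s$.

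KEYWORDS. Adaptive Estimation; Deconvolution; Hidden Markov Model; Markov Inequality; Minimax Rate; Moment Matrix; Stochastic Volatility.

## 1. Introduction

In a discrete time stochastic volatility model, the returns $Y_i=\exp(X_i/2)\eta_i$ are recorded and the log-variance $X_i$ is hidden. With $Z_i=\ln Y_i^2$ and $\varepsilon_i=\ln\eta_i^2$, we study

$$
Z_i=X_i+\varepsilon_i,\qquad X_{i+1}=b(X_i)+\sigma\xi_{i+1},\tag{1}
$$

where the $\xi_i$ are standard Gaussian. The constant $\sigma$ is the volatility of volatility. We ask how well it can be estimated from $Z_1,\dots,Z_n$ when $b$ has no parametric form.

Comte, Lacour and Rozenholc (2010) treat a more general version of (1), in which $\sigma$ is a function and the innovation law is unspecified. They estimate $b^2+\sigma^2$ by deconvolution and subtract the square of an estimator of $b$. The resulting error bound inherits that of $b$, which is $(\ln n)^{-s}$ for regularity $s$ and Gaussian $\eta_i$. Their simulations also show that the subtraction is delicate. Related deconvolution estimators appear in Fan and Truong (1993), in Lacour (2008) and, for the variance in errors-in-variables regression, in Delaigle and Hall (2011). Dedecker *et al.* (2014) consider a parametric drift.

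When the covariate is observed, an unknown mean affects variance estimation through the square of its unresolved part; see Wang *et al.* (2008), Shen *et al.* (2020) and Aronow and Lopatto (2026). In a partially linear model, Jin *et al.* (2025) show that Gaussian noise prevents improvement on such second order bounds, up to logarithmic factors. By analogy one might expect the rate $(\ln n)^{-2s}$ in (1). Without a covariate, the scale of a Gaussian component is estimated at logarithmic rates (Butucea and Matias (2005)). For arbitrary bounded means the optimal error is $\ln\ln n/\ln n$ (Kotekal (2024)).

Neither analogy gives the answer. Under the assumptions of Section 2.2, we show that the minimax error for $\sigma^2$ is $(\ln n)^{-\kappa(s)+o(1)}$, with

$$
\kappa(s)=\begin{cases}4,&0<s\le1,\\ 4s,&1\le s\le2,\\ 2s+4,&s\ge2.\end{cases}\tag{2}
$$

Thus $\kappa(s)>2s$ for every $s$. Any positive Hölder regularity already gives the exponent $4$, and the exponent does not improve until $s$ passes $1$. To our knowledge, neither the upper bound nor the lower bound was known. The results are asymptotic, and they do not determine the factor $(\ln n)^{o(1)}$.

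The estimator is a bivariate version, with growing degree, of the moment matrix method of Lindsay (1989). The lower bound uses moment matching, as do Wang *et al.* (2008). Both proofs reduce to Markov inequalities for polynomials on the graph of $b$, and they borrow three ideas from complex analysis:

- Markov inequalities are related to the growth of polynomials near a set (Baran and Białas-Cież (2014)).
- Counting dimensions produces polynomials that are small on a smooth curve (Coman *et al.* (2005)).
- Iterated oscillations can prevent polynomials from being too small on a curve (Diederich and Fornæss (1982)).

Section 2 describes the setting. Section 3 defines the estimator and bounds its risk, and Section 4 states the lower bound. The statistical arguments are in Section 5 and the analytic ones in Sections 6–8. Section 9 collects the classical tools.

## 2. General setting and assumptions

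### 2.1. The principle

Let $\mu$ be the law of $(X_1,b(X_1))$. The law of $(X_1,X_2)$ is obtained by blurring $\mu$ vertically with a Gaussian of variance $\sigma^2$. The data determine about $\ln n$ of its moments in each coordinate. We remove from these moments as much Gaussian variance as positivity allows.

If we can remove $\sigma^2+t^2$, then polynomials of degree about $\ln n$ hardly notice a vertical shift of the graph by $t$. The exponent (2) measures how large such a shift can be for a Hölder graph.

### 2.2. Notations and assumptions

We write $u^*(\omega)=\int e^{i\omega x}u(x)dx$, and $\zeta$ denotes a standard Gaussian variable. If $s=r+\beta$ with $r$ an integer and $0<\beta\le1$, then $\|u\|_{\mathcal C^s}$ is $\max_{i\le r}\|u^{(i)}\|_\infty$ plus the $\beta$-Hölder constant of $u^{(r)}$ on $\mathbb R$.

**A1** The $\xi_i$ are i.i.d. $\mathcal N(0,1)$ and $(X_i)$ is the stationary Markov chain defined by (1). The $\varepsilon_i$ are i.i.d. and independent of $(X_i)$.

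**A2** The density $f_\varepsilon$ is known. For some positive constants, $\mathbb Ee^{c_0|\varepsilon_1|}<\infty$ and
$$
c_1e^{-c_2|\omega|}\le|f_\varepsilon^*(\omega)|\le c_3e^{-c_4|\omega|},\qquad\omega\in\mathbb R.
$$

For Gaussian $\eta_i$ one has $|f^*_\varepsilon(\omega)|^2=1/\cosh(\pi\omega)$, and **A2** holds.

Fix $L>0$, $0\le\rho_1<1$ and $0<\sigma_0<\sigma_1$. The parameter set is

$$
\Theta_s=\{(b,\sigma):\ b(x)=\rho x+b_0(x),\ |\rho|\le\rho_1,\ \|b_0\|_{\mathcal C^s}\le L,\ \sigma_0\le\sigma\le\sigma_1\}.
$$

Unless otherwise indicated, the constants $c,C$ and the meaning of "$n$ large" depend only on $\Theta_s$ and $f_\varepsilon$. The constants may change from line to line.

The chain satisfies a drift condition for the function $|x|$ and a minorization condition on compact sets, both uniformly over $\Theta_s$. By Harris' theorem (Hairer and Mattingly (2011)), it has a unique stationary density $f$ and is geometrically $\beta$-mixing, with uniform constants. Moreover,

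$$
(\mathbb E|Z_1|^q)^{1/q}\le Cq\quad(q\ge1),\qquad f(x)\ge ce^{-Cx^2}.\tag{3}
$$

The first bound follows from **A2** and $|X_{i+1}|\le\rho_1|X_i|+L+\sigma_1|\xi_{i+1}|$. The second holds because $f$ is the density of $b(X_1)+\sigma\xi_2$ and $\mathbb P(|b(X_1)|\le C)\ge1/2$.

### 2.3. The polynomial spaces

For the upper bound we use

$$
\mathcal P_k=\{e^{-kx^2}P(x,y):\ P\in\mathbb R[x,y],\ \deg P\le k\},\qquad\mathcal A_N=\mathcal P_0\oplus\dots\oplus\mathcal P_N .
$$

The monomials $e^{-kx^2}x^jy^l$, with $j+l\le k\le N$, form a basis of $\mathcal A_N$. Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

We put $\tau_wp(x,y)=p(x,y+w)$ and $\mathcal H_v=\exp(v\partial_y^2/2)$. On these spaces the exponential is a finite sum for every real $v$, and $\mathcal H_{t^2}p=\mathbb E\tau_{t\zeta}p$.

For the lower bound we use the space $V_m$ of real functions that are trigonometric polynomials of degree at most $m$ in $x$ and polynomials of degree at most $m$ in $y$. In both settings,

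$$
\|p\|_b=\sup_{x\in\mathbb R}|p(x,b(x))|.
$$

## 3. Estimation of $\sigma^2$

### 3.1. The steps of the estimation

Let $N=\lfloor\ln n/(\ln\ln n)^2\rfloor$, so that $N^{CN}=n^{o(1)}$ for every $C$.

*First step: the moments.* For $k\ge1$ and $\phi_{k,j}(x)=x^je^{-kx^2}$, define $U_{k,j}$ and the polynomials $A_l$ by

$$
U_{k,j}(z)=\frac1{2\pi}\int e^{i\omega z}\frac{\phi_{k,j}^*(-\omega)}{f_\varepsilon^*(\omega)}d\omega,\qquad
\sum_{l\ge0}A_l(z)\frac{\theta^l}{l!}=\frac{e^{\theta z}}{\mathbb Ee^{\theta\varepsilon_1}}.
$$

Then $\mathbb EU_{k,j}(x+\varepsilon_1)=\phi_{k,j}(x)$ and $\mathbb EA_l(y+\varepsilon_1)=y^l$. Define a linear form on $\mathcal A_{2N}$ by $\hat\nu(1)=1$ and

$$
\hat\nu(e^{-kx^2}x^jy^l)=\frac1{n-1}\sum_{i=1}^{n-1}U_{k,j}(Z_i)A_l(Z_{i+1}).
$$

It satisfies $\mathbb E\hat\nu(p)=\mathbb Ep(X_1,X_2)=\mu(\mathcal H_{\sigma^2}p)$.

*Second step: the matrix.* Let $\hat\Gamma(v)$ be the matrix with entries $\hat\nu(\mathcal H_{-v}(gg'))$, where $g,g'$ run through the monomials of $\mathcal A_N$. Its expectation $\Gamma(v)$ has entries $\mu(\mathcal H_{\sigma^2-v}(gg'))$.

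*Last step: the estimator.* Set

$$
\hat\sigma^2=\max\{v\in[0,N]:\ \hat\Gamma(v)+n^{-1/3}I\ \text{is positive semidefinite}\},
$$

with $\hat\sigma^2=0$ if the set is empty. Only the data, $n$ and $f_\varepsilon$ enter this definition.

### 3.2. Risk bound for $\hat\sigma^2$

The first result controls the stochastic error.

LEMMA 3.1. *Under **A1–A2**, for $n$ large and $(b,\sigma)\in\Theta_s$,*
$$
\mathbb P\Big(\sup_{0\le v\le N}\|\hat\Gamma(v)-\Gamma(v)\|_{\rm op}>n^{-1/3}\Big)\le n^{-1/4}.
$$

The second is deterministic and limits the excess variance that can be removed.

PROPOSITION 3.1. *Assume **A1**, and let $(b,\sigma)\in\Theta_s$ and $0\le t\le\sqrt N$. Suppose that*
$$
\mu(\mathcal H_{-t^2}(q^2))\ge-2n^{-1/3}|q|_1^2\qquad\text{for all }q\in\mathcal A_N.\tag{4}
$$
*Then $t^2\le(\ln N)^CN^{-\kappa(s)}$ for $n$ large.*

THEOREM 3.1. *Under **A1–A2**, for every $s>0$ and $n$ large,*
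$$
\sup_{\Theta_s}\big(\mathbb E(\hat\sigma^2-\sigma^2)^2\big)^{1/2}\le(\ln\ln n)^C(\ln n)^{-\kappa(s)}.
$$

## 4. Lower bound

The estimator uses only consecutive pairs of observations. The next lemma shows that matching enough moments of such pairs makes whole trajectories indistinguishable. For smooth $2\pi$-periodic functions $b,\tilde b$, consider the condition

$$
\int_0^{2\pi}p(x,\tilde b(x))\,dx=\int_0^{2\pi}\mathbb E\,p(x,b(x)+t\zeta)\,dx\qquad\text{for all }p\in V_m.\tag{5}
$$

LEMMA 4.1. *Assume **A1–A2** and let $m=\lceil D\ln n\rceil$, with $D$ a large constant. Suppose that $|b|,|\tilde b|\le L$, that $0\le t\le\sigma_0/9$, and that (5) holds. Then the laws of $(Z_1,\dots,Z_n)$ under $(b,\sqrt{\sigma_0^2+t^2})$ and $(\tilde b,\sigma_0)$ are at total variation distance at most $C/n$.*

PROPOSITION 4.1. *Let $s,\gamma>0$. For all sufficiently large $m$, there are smooth $2\pi$-periodic $b,\tilde b$ with $\mathcal C^s$ norms at most $L$, and $t>0$ with $m^{-\kappa(s)-\gamma}\le t^2\le m^{-4}$, that satisfy (5).*

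THEOREM 4.1. *Assume **A1–A2** and let $s,\gamma>0$. For all sufficiently large $n$, every estimator $T_n$ based on $Z_1,\dots,Z_n$ satisfies*
$$
\sup_{\Theta_s}\big(\mathbb E(T_n-\sigma^2)^2\big)^{1/2}\ge(\ln n)^{-\kappa(s)-\gamma},\qquad
\sup_{\Theta_s}\big(\mathbb E(T_n-b(0))^2\big)^{1/2}\ge c(\ln n)^{-s}.
$$

For $s\ge2$, the drift in our construction repeats one profile about $\ln n$ times per period. For $s<2$, it is a multiple of a Weierstrass sum with frequencies up to about $(\ln n)^2$.

*Remark.* If the innovation law is left unspecified, the error for $\sigma^2$ cannot be uniformly smaller than $c(\ln n)^{-2s}$ (Section 5.4). The gain from $2s$ to $\kappa(s)$ therefore requires information on that law.

## 5. Proofs

### 5.1. Proof of Lemma 3.1

Let $j+l\le k\le2N$. Moving the contour by $\pm i(c_2+1)$ gives $|\phi_{k,j}^*(\omega)|\le e^{Ck}e^{-(c_2+1)|\omega|}$, so $\|U_{k,j}\|_\infty\le e^{CN}$.

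The function $1/\mathbb Ee^{\theta\varepsilon_1}$ is analytic near $0$. Hence $|A_l(0)|\le C^ll!$ and $|A_l(z)|\le(|z|+Cl)^l$. By (3), each summand in the definition of $\hat\nu$ has $L^4$ norm at most $N^{CN}$. Davydov's covariance inequality (see Doukhan (1994)) and geometric mixing bound the variance of each empirical moment by $N^{CN}/n$.

There are $O(N^3)$ monomials, and $|\mathcal H_{-v}p|_1\le N^{CN}|p|_1$ on $\mathcal A_{2N}$ for $0\le v\le N$. Thus
$$
\mathbb E\sup_v\|\hat\Gamma(v)-\Gamma(v)\|_{\rm op}^2\le N^{CN}/n.
$$
Chebyshev's inequality concludes the proof. $\square$

### 5.2. Proof of Theorem 3.1

Work outside the event of Lemma 3.1. Since $\Gamma(\sigma^2)$ is a Gram matrix, $\hat\sigma^2\ge\sigma^2$. Also $\Gamma(\hat\sigma^2)+2n^{-1/3}I$ is positive semidefinite. This implies (4) with $t^2=\hat\sigma^2-\sigma^2$, so Proposition 3.1 applies. The exceptional event contributes at most $N^2n^{-1/4}$ to the quadratic risk. $\square$

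### 5.3. Proof of Lemma 4.1

Put $\varsigma=\sigma_0/\sqrt2$ and let $\varphi$ be the $\mathcal N(0,\varsigma^2)$ density. Split each innovation into two independent Gaussian parts, so that $X_i=W_i+\varsigma\zeta_i$. Given $X_i=x$, the variable $W_{i+1}$ has density $\mathbb E\varphi(y-b(x)-t\zeta)$ in the first model and $\varphi(y-\tilde b(x))$ in the second. Write the difference of these densities as a Fourier series $\sum_jd_j(y)e^{ijx}$. Then $\|d_j\|_{L^1}\le2$.

We reveal the $W_i$, which can only increase the total variation distance. Given $W_i=w$ and the previously revealed variables, the two densities of $(Z_i,W_{i+1})$ differ by

$$
\sum_ja_j(z)d_j(y),\qquad a_j(z)=\int\varphi(x-w)f_\varepsilon(z-x)e^{ijx}dx .
$$

Plancherel's formula and **A2** give $\|a_j\|_{L^2}\le Ce^{-c|j|}$. Moreover $|a_j|\le a_0$, and $a_0$ has exponential tails around $w$. Splitting the integral at $|z-w|=|j|$ gives $\|a_j\|_{L^1}\le Ce^{-c|j|}$, uniformly in $w$.

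For $|j|\le m$, use the Hermite expansion
$$
\varphi(y-u)=\varphi(y)\sum_k\mathrm{He}_k(y/\varsigma)(u/\varsigma)^k/k!.
$$
By (5), the terms with $k\le m$ cancel in $d_j$. Since $\mathbb E|\mathrm{He}_k(\zeta)|$ and $\mathbb E|\zeta|^k$ are at most $\sqrt{k!}$, and $t\le\varsigma/6$,

$$
\|d_j\|_{L^1}\le\sum_{k>m}\frac{L^k+\mathbb E(L+t|\zeta|)^k}{\varsigma^k\sqrt{k!}}\le Ce^{-m}.
$$

The two transition laws are therefore within $Ce^{-cm}\le n^{-2}$ of each other when $D$ is large.

Because $b$ is bounded, the kernel of $(W_i)$ in the first model contracts total variation by a factor $1-c$. The stationary laws of $W_1$ are thus within $Cn^{-2}$. Adding the errors of the $n$ transitions proves the lemma. $\square$

### 5.4. Proof of Theorem 4.1

Proposition 4.1, with $\gamma/2$ in place of $\gamma$, gives two points of $\Theta_s$ whose variances differ by at least $m^{-\kappa(s)-\gamma/2}$. Lemma 4.1 and Le Cam's two point inequality give the first bound.

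For the second, take $b(x)=a\cos((m+1)x)$ with $a=cm^{-s}$, together with $\tilde b=-b$ and $t=0$. Condition (5) holds, and the same argument applies. $\square$

To justify the Remark, compare this last $(b,\sigma_0)$ with the model having zero drift and innovation $\sigma_0\xi+a\cos U$, where $U$ is independent and uniform on $[0,2\pi]$. The proof of Lemma 4.1 applies with $d_j=0$ for $|j|\le m$. The innovation variances differ by $a^2/2$.

## 6. Proof of Proposition 3.1

The substitution $y\mapsto y-\rho x$ preserves each $\mathcal P_k$, commutes with $\partial_y$, and changes $|\cdot|_1$ on $\mathcal A_N$ by a factor at most $2^N$. We may therefore replace $b$ by its bounded part, at the cost of a factor $4^N$ in (4). The only property of $f$ used below is (3).

We may also assume $t\ge N^{-s-2}$, since otherwise there is nothing to prove. Write
$$
\lambda=\ln N,\qquad\|p\|=\|p\|_b,\qquad\|p\|_2=\mu(p^2)^{1/2}.
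$$
The symbol $\delta$ denotes any quantity bounded by $N^{CN}n^{-1/6}$. In particular $N^{CN}\delta\to0$ for every $C$.

### 6.1. Two consequences of positivity

Let $\Lambda=\mu\circ\mathcal H_{-t^2}$, so that $\mu(p)=\mathbb E\Lambda(\tau_{t\zeta}p)$ and $\Lambda(1)=1$.

For $p\in\mathcal P_k$ with $k\le N$, expand $\tau_{t\zeta}p=\sum_{i\le k}p_i\mathrm{He}_i(\zeta)/\sqrt{i!}$. Here $p_i\in\mathcal P_k$ and $|p_i|_1\le N^{CN}|p|_1$. Orthogonality, before and after differentiation in $\zeta$, gives

$$
\|p\|_2^2=\sum_i\Lambda(p_i^2),\qquad t^2\|\partial_yp\|_2^2=\sum_ii\,\Lambda(p_i^2).
$$

Applying (4) to each term of $\sum_i(N-i)\Lambda(p_i^2)$, we obtain

$$
\|\partial_yp\|_2\le t^{-1}\sqrt N\,\|p\|_2+\delta|p|_1.\tag{6}
$$

Next let $q\in\mathcal A_{\lfloor N/2\rfloor}$ and $w\in[-t,t]$, and put $\Xi=\exp(w\zeta/t-w^2/(2t^2))$. A Gaussian change of measure gives $\mu(\tau_wq^2)=\mathbb E[\Xi\,\Lambda(\tau_{t\zeta}q^2)]$. Hence

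$$
\mathbb E\Lambda\big((\tau_{t\zeta}q^2-\Xi)^2\big)=\mu(q^4)-2\|\tau_wq\|_2^2+\mathbb E\Xi^2 .
$$

As $\mathbb E\Xi^2\le e$, (4) yields

$$
2\|\tau_wq\|_2^2\le\mu(q^4)+e+\delta(1+|q|_1^4).\tag{7}
$$

### 6.2. Comparison of norms

LEMMA 6.1. *There are $R=C\sqrt\lambda$ and $r_0=N^{-C}$ such that, for $1\le k\le N$ and $p=e^{-kx^2}P\in\mathcal P_k$:*

*(i) $|p|_1\le N^{Ck}\|p\|$.*

*(ii) The supremum defining $\|p\|$ is attained in $[-R,R]$.*

*(iii) If $|x_0|\le R$, $z_0=(x_0,b(x_0))$, and $z\in\mathbb C^2$ satisfies $|z-z_0|\le r_0$, then $|P(z)-P(z_0)|\le N^{-3}e^{kx_0^2}\|p\|$.*

*(iv) $\mu\{|p|\ge(1-N^{-2})\|p\|\}\ge N^{-C}$.*

*Proof.* Put $r_1=t/\sqrt N\in[N^{-s-3},1]$. Iterating (6) and using Taylor's formula gives
$$
\|\tau_wp\|_2\le e\|p\|_2+\delta|p|_1,\qquad|w|\le r_1.
$$
Integrating the square of this inequality in $w$ bounds $\iint p^2f\,dx\,dy$ over the tube $|y-b(x)|\le r_1$.

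Since $b$ is Hölder, there is $r=N^{-C}\le N^{-2}$ such that this tube contains every square $S(x_0)$ of half side $r$ centered at $(x_0,b(x_0))$. For $|x_0|\le N$, the weight $e^{-kx^2}$ varies by a bounded factor on $S(x_0)$. Nikolskii's inequality and (3) then give

$$
e^{-kx_0^2}\sup_{S(x_0)}|P|\le N^Ce^{Cx_0^2}(\|p\|+\delta|p|_1).\tag{8}
$$

By Markov's inequality, each derivative of $P$ of order $i$ is bounded on $S(x_0)$ by $(k^2/r)^i\sup_{S(x_0)}|P|$. Taylor's formula at $(0,b(0))$ thus gives $|p|_1\le N^{Ck}(\|p\|+\delta|p|_1)$. Absorbing the last term proves (i).

By (i), $|p(x,b(x))|\le[N^C(1+L+|x|)e^{-x^2}]^k\|p\|$. This is at most $\|p\|/2$ for $|x|\ge R=C\sqrt\lambda$, which proves (ii).

For $|x_0|\le R$, the right side of (8) is at most $N^C\|p\|$. The same derivative bounds and Taylor's formula give (iii). Finally, apply (iii) at a point where the supremum is attained. The inequality in (iv) then holds along the graph over an interval of length $N^{-C}$, on which $f\ge N^{-C}$. $\square$

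### 6.3. Growth under vertical shifts

Let $p\in\mathcal P_k$ with $1\le k\le N/2$ and $\|p\|=1$. Put $d=\lfloor N/(2k)\rfloor$ and $q=T_d(p)$, where $T_d$ is the Chebyshev polynomial. Then $\mu(q^4)\le1$, and $|q|_1\le N^{CN}$ by (i). So (7) gives $\|T_d(\tau_wp)\|_2^2\le2$ for $|w|\le t$.

Apply (iv) to $\tau_wp$. Since $T_d(\cosh\theta)=\cosh(d\theta)$, we obtain
$$
(1-N^{-2})\|\tau_wp\|\le\cosh(C\lambda/d).
$$
Therefore $\ln\|\tau_wp\|\le C\lambda^2k^2/N^2$. As $\tau_w$ preserves $\mathcal P_k$, we can iterate:

$$
\|\tau_wp\|\le\exp\Big\{C\lambda^2\frac{k^2}{N^2}\Big(1+\frac{|w|}t\Big)\Big\}\|p\|,\qquad p\in\mathcal P_k,\ w\in\mathbb R.\tag{9}
$$

For $p=e^{-x^2}y$ and $w=4L$, we have $\|p\|\le L$ and $\|\tau_wp\|\ge3L$. Thus

$$
t\le C\lambda^2N^{-2},\tag{10}
$$

which proves the proposition for $s\le1$.

For larger $s$ we need to replace the linear growth in (9) by square root growth. Set $K=\lfloor N/\lambda^2\rfloor$ and
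$$
\mathcal Q=\{e^{-Kx^2}P\in\mathcal P_K:\ \deg P\le K/2\}.
$$

LEMMA 6.2. *If $p\in\mathcal Q$ and $\|p\|=1$, then for $x\in\mathbb R$ and $w\in\mathbb C$,*
$$
\ln|p(x,b(x)+w)|\le1+C\lambda\sqrt{|w|/t}.
$$

*Proof.* First let $w$ be real and put $a=\sqrt{|w|/t}$. If $a\le1$, the bound follows from (9). If $a>K/4$, then (i) and (10) give
$$
\ln\|\tau_wp\|\le CK\lambda+K\ln(1+|w|)\le CK\lambda+aK\sqrt t\le C\lambda a.
$$

Suppose now that $1<a\le K/4$, so that $|w|\le1$ by (10). Put $k=\lfloor K/a\rfloor\ge4$ and write $p=e^{-Kx^2}P$. Let $\|\tau_wp\|$ be attained at $x_1\in[-R,R]$, and put $z_1=(x_1,b(x_1)+w)$. By (iii) applied to $\tau_wp$, we have $|P|\ge|P(z_1)|/2>0$ within distance $r_0$ of $z_1$.

Lemma 9.1 with $\vartheta=k/K$ provides a polynomial $Q$ of degree less than $k/2+2\le k$ such that

$$
Q(z_1)=|P(z_1)|^{k/K},\qquad\int_{\mathbb C^2}\frac{|Q|^2\,|P|^{-2k/K}}{(1+|z-z_1|^2)^{4}}\le N^C.
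$$

For $|x_0|\le R$, (iii) gives $|P|\le2e^{Kx_0^2}$ on the ball of radius $r_0$ around $(x_0,b(x_0))$. The mean value inequality on this ball gives $|Q(x_0,b(x_0))|\le N^Ce^{kx_0^2}$.

On $\mathbb R^2$, the function $q=e^{-kx^2}\operatorname{Re}Q$ belongs to $\mathcal P_k$. By (ii), $\|q\|\le N^C$. By construction, $\|\tau_wq\|\ge\|\tau_wp\|^{k/K}$. Since $ka\le K$, applying (9) to $q$ yields
$$
(k/K)\ln\|\tau_wp\|\le C\lambda.
$$
As $K/k\le2a$, this proves the bound for real $w$.

For fixed $x$, the function $w\mapsto\ln|p(x,b(x)+w)|$ is subharmonic with logarithmic growth. In the upper half-plane, the maximum principle bounds it by the harmonic function $1+\sqrt2C\lambda\operatorname{Re}\sqrt{-iw/t}$. The lower half-plane is symmetric. $\square$

### 6.4. Counting dimensions

Choose a real function $\phi$ whose Fourier transform is smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Let $b^{[j]}$ be the convolution of $b$ with $2^j\phi(2^j\cdot)$. It is entire of type at most $2^j$, and $\|b-b^{[j]}\|_\infty\le C2^{-js}$. By Bernstein's inequality, $|b^{[j+1]}-b^{[j]}|\le C2^{-js}$ on the strip $|\operatorname{Im}x|\le2^{-j}$.

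For a large constant $B$, the sets
$$
\Omega_j=\{(x,y)\in\mathbb C^2:\ |\operatorname{Im}x|\le2^{-j},\ |y-b^{[j]}(x)|\le B2^{-js}\}
$$
are therefore decreasing, and $\|b-b^{[j]}\|_\infty\le B2^{-js}/2$.

Take $p\in\mathcal Q$ with $\|p\|=1$, and let $G_j=\sup_{\Omega_j}\ln|p|$. By (i), $G_j\le G_0\le CK\lambda\le CN$. At the points of $\Omega_j$ with real $x$, Lemma 6.2 bounds $\ln|p|$ by
$$
E_j=1+C\lambda2^{-js/2}t^{-1/2}.
$$
The three lines theorem, applied to $x\mapsto p(x,b^{[j]}(x)+w)$ for each $|w|\le B2^{-js}$, gives $G_{j+1}\le(G_j+E_j)/2$.

Choose $j_0$ and $J$ with $2^{j_0}\asymp N/\lambda^5$ and $2^J\asymp N^2/\lambda^5$. Then

$$
G_J\le CN2^{j_0-J}+\sum_{j=j_0}^{J-1}2^{j-J}E_j\le C+\lambda^{C_1}t^{-1/2}\max(N^{-s},N^{-1-s/2})
$$

for some constant $C_1$. The two terms in the maximum come from the two ends of the sum.

Suppose, for a contradiction, that $t\ge\lambda^{2C_1}N^{-\min(2s,s+2)}$. Then $G_J\le C$. By Cauchy's inequalities, $F(x,w)=p(x,b^{[J]}(x)+w)$ satisfies
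$$
|\partial_xF|\le C2^J,\qquad|\partial_wF|\le C2^{Js}
$$
for real $x$ and $|w|\le B2^{-Js}/2$. The remainder $h=b-b^{[J]}$ satisfies
$$
|h(x)-h(x')|\le C\sum_{j\ge J}2^{-js}\min(1,2^j|x-x'|).
$$
Hence $p(x,b(x))=F(x,h(x))$ varies by at most $1/2$ over intervals of length $c2^{-J}$.

By (i) and (ii), no nonzero element of $\mathcal Q$ can then vanish at all the graph points above a grid of mesh $c2^{-J}$ in $[-R,R]$. Thus
$$
\dim\mathcal Q\le CR2^J\le CN^2\lambda^{-9/2}.
$$
But $\dim\mathcal Q\ge K^2/8\ge cN^2\lambda^{-4}$, a contradiction for $n$ large.

So $t\le\lambda^{C}N^{-\min(2s,s+2)}$. Together with (10), this proves the proposition, because $\kappa(s)=2\max\{2,\min(2s,s+2)\}$. $\square$

## 7. Proof of Proposition 4.1

All functions of $x$ in this section are smooth and $2\pi$-periodic, and integrals are over one period. Fix $\gamma\in(0,1)$ and an integer $r\ge s$.

### 7.1. From approximate to exact matching

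LEMMA 7.1. *For every $A\ge1$ there is an integer $J$ with the following property for large $m$. Let $b,u$ have $C^r$ norms at most $m^A$, with $\|u\|_\infty\le m^{\gamma/2}$. Let $1\le B\le m^A$ and $0<t\le m^{-\gamma}/B$. Suppose that, for all $p\in V_m$:*

*(a) $\|\partial_xp\|_b\le m^A\|p\|_b$ and $\|\partial_yp\|_b\le B\|p\|_b$;*

*(b) $\big|\int p(x,b(x))(u(x)^k-\mathbb E\zeta^k)\,dx\big|\le m^{-J}\|p\|_b$ for $1\le k\le J$.*

*Then (5) holds with $\tilde b=b+tu+h$, for some $h$ with $\|h\|_{C^r}\le1/m$.*

*Proof.* Put $b_1=b+tu$ and write $\bar g(x)=g(x,b_1(x))$. By (a) and Taylor's formula, $\|g\|_b/2\le\|\bar g\|_\infty\le2\|g\|_b$ on $V_m$. If $\bar g=0$, then all derivatives of $g$ vanish on the graph of $b$, so $g=0$.

The chain rule bounds $\|\bar g\|_{C^r}/\|\bar g\|_\infty$ by a power of $m$. In particular, $|\bar g|$ stays above half its maximum on an interval of polynomially small length. Hence
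$$
\|\bar g\|_{C^r}\le m^{A_1}\|\bar g\|_{L^2},\tag{11}
$$
where $A_1$ depends only on $A$ and $r$.

For $p\in V_m$ and $g=\partial_yp$, Taylor's formula gives
$$
\int\big[p(x,b_1+h)-\mathbb Ep(x,b+t\zeta)\big]dx=\int\bar g\,h+\ell(g)+\ell_h(g),
$$
where
$$
\ell(g)=\sum_{k\ge1}\frac{t^k}{k!}\int(\partial_y^{k-1}g)(x,b)\,(u^k-\mathbb E\zeta^k),\qquad
\ell_h(g)=\sum_{k\ge2}\frac1{k!}\int(\partial_y^{k-1}g)(x,b_1)\,h^k .
$$
Use (b) for $k\le J$ and the bound $t^kB^{k-1}\le m^{-\gamma k}$ throughout. This gives $|\ell(g)|\le Cm^{-\gamma J/2}\|g\|_b$. Also $|\ell_h(g)|\le CB\|h\|_\infty^2\|g\|_b$ when $B\|h\|_\infty\le1$.

Equip $H=\{\bar g:g\in\partial_yV_m\}$ with the $L^2$ inner product. Define a continuous map $S:H\to H$ by $\int\bar g\,S(h)=-\ell(g)-\ell_h(g)$. By (11), there is $A_2=A_2(A,r)$ such that
$$
\|S(h)\|_{L^2}\le m^{A_2}\big(m^{-\gamma J/2}+\|h\|_{L^2}^2\big)\qquad\text{when }\|h\|_{L^2}\le m^{-A_2}.
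$$
Choose $J$ with $\gamma J/4\ge A_1+A_2+1$. Then $S$ maps the ball of radius $m^{-\gamma J/4}$ into itself. By Brouwer's theorem it has a fixed point $h$. This $h$ satisfies (5), and $\|h\|_{C^r}\le1/m$ by (11). $\square$

### 7.2. Two profiles

For each $J$ there are functions $u_0$ and $\psi$, with $\psi$ having range $[0,1]$, such that

$$
\int F(\psi)(u_0^k-\mathbb E\zeta^k)=0\qquad\text{for all continuous }F\text{ and all }k\le J.\tag{12}
$$

To construct them, let $\chi_0,\dots,\chi_J$ be the Gauss quadrature nodes of $\mathcal N(0,1)$, with weights $w_i>0$. Let $u_0$ equal $\chi_i$ on an arc of length $l_i$, and join successive arcs by fixed smooth transitions compressed into a small total length.

The equations $\int u_0^k=2\pi\mathbb E\zeta^k$, for $0\le k\le J$, form an invertible Vandermonde system in the $l_i$. As the transitions shrink, its solution tends to $(2\pi w_i)$. We can therefore satisfy the equations with $l_i>\pi w_i$.

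Inside the $i$-th arc, place a copy of one fixed smooth bump with range $[0,1]$, dilated to length $\pi w_i$. Let $\psi$ be the sum of these bumps. Then (12) holds for constant $F$ by the choice of $u_0$. If $F(0)=0$, the integral in (12) is a multiple of $\sum_iw_i(\chi_i^k-\mathbb E\zeta^k)=0$. This proves (12).

In both constructions below, $A$ depends only on $s$ and $r$. It is chosen first, then $J$, then the profiles, and finally $m$ is taken large.

### 7.3. The case $s\ge2$

Take $a=m^{-s-\gamma}$, $b(x)=a\psi(7mx)$ and $u(x)=u_0(7mx)$. A function of period $2\pi/(7m)$ is orthogonal to $e^{ijx}$ for $0<|j|\le m$. Together with (12), this shows that the integrals in (b) vanish.

For $y\in[0,a]$, every $x$ is within $\pi/(7m)$ of a point where $b=y$. Bernstein's inequality then gives $|p|\le2\|p\|_b$ on $\mathbb R\times[0,a]$. By the inequalities of Bernstein and Markov, (a) holds with $B=4m^2/a$.

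Take $t=m^{-\gamma}/B$. The $\mathcal C^s$ norms of $b$ and $tu$ tend to zero. Lemma 7.1 gives (5) with $t^2=m^{-2s-4-4\gamma}/16$.

### 7.4. The case $s<2$

We use a graph on which the Markov inequality is almost as good as on a square.

LEMMA 7.2. *For large $m$, there is a function $\Psi$, which is a sum of at most $m^\gamma$ terms $j^{-1}\cos(jx)$ with integers $1\le j\le m^{2+\gamma}$, such that*
$$
\|\partial_xp\|_\Psi+\|\partial_yp\|_\Psi\le m^{2+\gamma}\|p\|_\Psi\qquad\text{for all }p\in V_m.
$$

Put $\omega=\lceil m^{2+3\gamma}\rceil$ and $a=m^{-2\gamma}\omega^{-(s-1)_+}$, and take
$$
b=a\Psi,\qquad u(x)=u_0(\omega x),\qquad t=a/\omega.
$$
The $\mathcal C^s$ norms of $b$ and $tu$ are $O(m^{-\gamma})$. Since $V_m$ is invariant under dilations of $y$, (a) holds with $B=m^{2+\gamma}/a$. Moreover $tB\le m^{-2\gamma}$.

For $i\ge1$ we have $\|\Psi^{(i)}\|_\infty\le m^\gamma m^{(2+\gamma)(i-1)}$. By the chain rule, the $i$-th derivative of $x\mapsto p(x,b(x))$ is at most $C_im^{(2+2\gamma)i}\|p\|_b$.

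The function $u_0^k-\mathbb E\zeta^k$ has mean zero, so it has periodic primitives of every order. Integrating by parts $i$ times bounds the integral in (b) by $C_{i,J}m^{-\gamma i}\|p\|_b$. Taking $i>J/\gamma$ proves (b).

Lemma 7.1 now gives (5) with
$$
t^2=m^{-4\gamma}\omega^{-2\max(1,s)}\ge cm^{-\kappa(s)-16\gamma}.
$$
Since $\gamma$ is arbitrary, the two cases prove the proposition. $\square$

## 8. Proof of Lemma 7.2

Let $M\ge20$ be an integer, to be chosen in terms of $\gamma$. In this section the constants $C$ are absolute, and $g$ is the Green function of $[-1,1]$ recalled in Section 9.

Put $\Psi_j(x)=\sum_{0\le i<j}M^{-i}\cos(M^ix)$. For a nonzero $p\in V_m$, define
$$
F_j(z,u)=p\big(M^{-j}z,\ \Psi_j(M^{-j}z)+M^{-j}u\big).
$$
These functions are entire and periodic in $z$. They satisfy $F_0=p$ and

$$
F_{j+1}(z,u)=F_j\big(z/M,\ \cos(z/M)+u/M\big).\tag{13}
$$

Set
$$
a_j=\max_{z\in\mathbb R,\ u\in[-1,1]}\ln|F_j|,\qquad G_j=\max_{|\operatorname{Im}z|\le1,\ |u|\le3}\ln|F_j|,
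$$
and let $\Delta_j=G_j-a_j$ and $d_j=(a_j-a_{j+1})_+$. We show that $\Delta_j$ and $d_j$ decay geometrically. Since $\cosh1+3/M\le3$, (13) gives

$$
\ln|F_{j+1}(z,u)|\le G_j\qquad\text{for }|\operatorname{Im}z|\le M,\ |u|\le3.\tag{14}
$$

*Bound on $\Delta_{j+1}$.* For real $z$, the maximum principle on $\{|u|<3\}\setminus[-1,1]$ gives $\ln|F_j(z,u)|\le a_j+\Delta_jg(u)$.

If $z$ is real and $|u|\le3$, then $\cos(z/M)+u/M$ is within $3/M$ of $[-1,1]$. So $\ln|F_{j+1}(z,u)|\le a_j+CM^{-1/2}\Delta_j$. By (14) and the three lines theorem, allowing $|\operatorname{Im}z|\le1$ adds at most $\Delta_j/M$. Hence

$$
\Delta_{j+1}\le d_j+CM^{-1/2}\Delta_j.\tag{15}
$$

*Bound on $d_j$.* Suppose that $\ln|F_j(z,u)|\le a_j+T$ for $|\operatorname{Im}z|\le20$ and $u\in[-1,1]$. We claim that $d_j\le T\ln(2\pi M)$. We may assume $d_j>0$.

Let $a_j$ be attained at $(z_0,u_*)$, and choose a real $z_1$ with $|z_1-z_0|\le\pi$ and $\cos z_1=u_*$. On the real segment $|z-z_1|\le1/M$, we have $|u_*-\cos z|\le1/M$. By (13), $\ln|F_j(z,u_*)|\le a_{j+1}$ there.

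The maximum principle on the disc $|z-z_1|<20$, with this segment removed, gives
$$
\ln|F_j(z,u_*)|\le a_{j+1}+(d_j+T)\frac{g(M(z-z_1))}{\ln(20M)}.
$$
At $z=z_0$ this yields $d_j\ln(20M)\le(d_j+T)\ln(2\pi M)$. Since $\ln(10/\pi)>1$, the claim follows.

At level $0$, Bernstein's inequality allows $T=20m$. At level $j+1$, (14) and the three lines theorem allow $T=20(G_j-a_{j+1})/M$. Therefore

$$
d_0\le Cm\ln M,\qquad d_{j+1}\le C\frac{\ln M}M(\Delta_j+d_j).\tag{16}
$$

*Iteration.* Put $\theta=(\ln M/M)^{1/2}$ and $S_j=\Delta_j+d_j/\theta$. By (15) and (16), $S_{j+1}\le C\theta S_j$. The growth inequalities of Section 9 give $\Delta_0\le Cm$, so $S_0\le C_Mm$.

Choose $M$ such that $C\theta\le M^{-1/(2+\gamma/2)}$. For any fixed $c_*>0$, there is then an index $I=O(\ln m)$, independent of $p$, such that
$$
\Delta_I\le c_*,\qquad M^I=O(m^{2+\gamma/2}).
$$

*Return to the graph.* Take $z_0,u_*,z_1$ as above, at level $I$. The function $e^{-G_I}F_I(\cdot,u_*)$ is bounded by $1$ on the strip $|\operatorname{Im}z|<1$ and has modulus at least $e^{-c_*}$ at $z_0$. If $c_*$ is a small absolute constant, the Schwarz–Pick lemma shows that its modulus at $z_1$ is at least $1/2$.

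Now $F_I(z_1,\cos z_1)$ is a value of $p$ on the graph of $\Psi=\Psi_{I+1}$. Thus $e^{G_I}\le2\|p\|_\Psi$. Cauchy's inequalities for $F_I$ at the real points $(z,\cos z)$, together with $|\Psi_I'|\le I$, give
$$
\|\partial_yp\|_\Psi\le2M^I\|p\|_\Psi,\qquad\|\partial_xp\|_\Psi\le2(I+1)M^I\|p\|_\Psi .
$$
This proves the lemma for large $m$. $\square$

## 9. Appendix

We recall the classical inequalities used above.

- A polynomial $P$ of degree at most $k$ on an interval of length $2r$ satisfies $\sup|P'|\le(k^2/r)\sup|P|$ (Markov) and $\sup|P|^2\le(k+1)^2(2r)^{-1}\int|P|^2$ (Nikolskii). On a square, these are applied in each variable.
- An entire function $F$ of exponential type at most $m$, bounded by $1$ on $\mathbb R$, satisfies $|F'|\le m$ on $\mathbb R$ and $|F(z)|\le e^{m|\operatorname{Im}z|}$ on $\mathbb C$ (Bernstein).
- The Green function $g(u)=\ln|u+\sqrt{u^2-1}|\ge0$ is harmonic outside $[-1,1]$. It satisfies $\ln|u|\le g(u)\le C\operatorname{dist}(u,[-1,1])^{1/2}$, and $g(u)\le\ln(2|u|)$ for real $|u|\ge1$. A polynomial of degree at most $m$ bounded by $1$ on $[-1,1]$ is bounded by $e^{mg}$ on $\mathbb C$.

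THEOREM 9.1 (Hörmander (1990), Theorem 4.4.2). *Let $\Phi$ be plurisubharmonic on $\mathbb C^2$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Phi}<\infty$. There is a solution of $\bar\partial u=\alpha$ such that*
$$
\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\Phi}.
$$

The following standard consequence uses a singular weight, as in Bombieri (1970).

LEMMA 9.1. *Let $P$ be a polynomial on $\mathbb C^2$ and let $0<\vartheta,r\le1$. Suppose that $|P|\ge|P(z_1)|/2>0$ on the ball of radius $r$ around $z_1$. There is a polynomial $Q$ of degree less than $\vartheta\deg P+2$ such that $Q(z_1)=|P(z_1)|^\vartheta$ and*
$$
\int|Q|^2|P|^{-2\vartheta}(1+|z-z_1|^2)^{-4}\le Cr^{-2},
$$
*where $C$ is absolute.*

*Proof.* Translate $z_1$ to $0$. Let $\chi$ be a cutoff supported in the ball, equal to $1$ for $|z|\le r/2$, with gradient at most $C/r$. Apply Theorem 9.1 with
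$$
\alpha=|P(0)|^\vartheta\bar\partial\chi,\qquad\Phi=2\vartheta\ln|P|+4\ln|z|.
$$
Here $\int|\alpha|^2e^{-\Phi}\le Cr^{-2}$. The solution $u$ is holomorphic near $0$, where $|z|^{-4}$ is not integrable, so $u(0)=0$.

The entire function $Q=|P(0)|^\vartheta\chi-u$ has the required value at $0$ and satisfies the integral bound. In particular $\int|Q|^2(1+|z|)^{-2\vartheta\deg P-8}<\infty$. Its homogeneous components are orthogonal on spheres, so those of degree at least $\vartheta\deg P+2$ vanish. $\square$
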